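\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\vt}{\bm{\theta}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bL}{\bm{\Lambda}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\hg}{\hat{\mathbf{g}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{An Exponential Lower Bound for Conflict-Avoidant Softmax\\ Policy Gradient with Bounded Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective actor-critic methods such as MO-A2C replace a fixed scalarization by adaptive weights, chosen so that no objective gets worse.
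We show that this requirement can cost exponential time for tabular softmax policies started from the uniform policy.
For every $\eta\in(0,1/10]$ and every constant bound on the learning rate, we construct a decision process with two states, two objectives and $O(N)$ actions.
On it, equal weights raise both returns from about $0$ to $1-3\eta$ in $O(N\log N)$ iterations.
Yet every rule that combines the exact gradients with nonnegative weights, and never lets a return fall more than a small constant below its initial value, keeps both returns at most $\eta$ for $e^{\Omega(N)}$ iterations.
This includes MO-A2C under every rescaling of the rewards.
The separation holds with high probability for sampled gradients when the learning rates are at most $c/\log N$.
For such learning rates, we also show that one state does not suffice, and that with three states a weaker form of the bound survives large tolerances.
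\end{abstract}

\section{Introduction}
A policy with several objectives is usually trained on a fixed weighted sum of the rewards, which can improve one objective at the expense of another \citep{Lu2026}.
An alternative is to recompute the weights at each iteration so that all objectives improve together.
The classical choice is the minimum-norm convex combination of the gradients \citep{Mukai1980,Fliege2000,Desideri2012}.
Updates of this kind are called conflict-avoidant.

\citet{Amidzadeh2023} builds the algorithm MO-A2C on this idea, states a convergence-in-mean guarantee, and reports better sample efficiency and less sensitivity to reward scales than scalarization.
However, the guarantee assumes strongly convex actor losses, and a bounded return cannot be strongly concave on all of $\mathbb{R}^d$.
\citet{Zhou2024} need no convexity and obtain a polynomial sample complexity for a related method.
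However, their target is Pareto stationarity, and a softmax policy can be almost stationary while far from the Pareto front.
In supervised learning, \citet{Kurin2022} and \citet{Xin2022} find empirically that fixed weights are hard to beat.
\citet{Chen2023} analyze a trade-off between conflict avoidance, optimization and generalization, but the rates involved are all polynomial.

The closest lower bounds concern a single objective.
Softmax policy gradient converges globally \citep{Agarwal2021}, and on a bandit it does so in polynomial time from the uniform policy \citep{Mei2020a}.
\citet{Mei2020b} show that it can be slow to leave a suboptimal action, but they start from a poor policy.
\citet{Li2021} prove a lower bound from the uniform policy that is doubly exponential in the effective horizon.
Their construction needs many states and a long horizon.
It is already hard for one objective, so it does not separate conflict avoidance from scalarization.

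In this paper, we ask whether an efficiency guarantee for MO-A2C can survive without strong convexity, possibly with a better weighting rule.
We consider processes whose transitions do not depend on the actions.
There the critic introduces no bias, and every fixed scalarization is solved in polynomial time.
For tabular softmax policies, uniform initialization, nonnegative weights and bounded learning rates, the answer is negative.
Our contributions are the following.

(1) We give a two-state process on which every conflict-avoidant weighting rule, even one that knows the process, makes almost no progress on either objective for a time exponential in the number of actions (Theorem \ref{Thm1}).
With exact gradients, or with sampled gradients and small square-summable learning rates, this applies to MO-A2C under all reward scales (Corollary \ref{Cor1}).

(2) For learning rates at most $c/\log N$, we show on a three-state process that tolerating a loss $\tau<1$ yields at most about a fraction $\tau$ of the best joint improvement, for exponential time (Theorem \ref{Thm2}).

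(3) For learning rates of that order, we show that equal weights solve the two-state process in $O(N\log N)$ episodes.
We also show that with one state every weighting rule is fast, so two states is the minimum (Corollary \ref{Cor2}).

\textbf{Notations}: Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the maximum norm.
The index $j$ refers to objectives, $i$ to actions, and $n$ to iterations.
We write $\E_n$ for the expectation given everything that precedes the sample of iteration $n$.
The symbols $O$, $\Omega$ and $o$ refer to $N\to\infty$ with the other parameters of the construction fixed.
They are uniform in $n$ and in the weighting rule.

\section{Background}
\subsection{Multi-Objective Markov Decision Process}
An episode visits states $s_1,\ldots,s_T$ in this order, whatever actions are taken.
Each state has its own finite action set, and action $i$ in state $s$ earns $\br(s,i)\in[-1,1]^m$.
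Up to a factor $T$, this is a contextual bandit with $T$ equally likely contexts.
The policy and its vector of undiscounted returns are
$$
\pi_{\vt}(i|s)=\frac{e^{\theta(s,i)}}{\sum_{i'}e^{\theta(s,i')}},\qquad
\bJ(\vt)=\sum_{s}\sum_i\pi_{\vt}(i|s)\,\br(s,i).
$$
With the advantage $A_j(s,i)=r_j(s,i)-\sum_{i'}\pi_{\vt}(i'|s)r_j(s,i')$, we have $\partial J_j/\partial\theta(s,i)=\pi_{\vt}(i|s)A_j(s,i)$.
In particular, $\|\nabla J_j\|^2\le T$.

The term of $J_j$ that belongs to one state has second derivative $\E_\pi\{A_j\,(v-\E_\pi v)^2\}$ along a direction $\mathbf{v}$.
Its absolute value is at most $2\operatorname{Var}_\pi(v)\le\frac12(\max v-\min v)^2\le\|\mathbf{v}\|^2$.
Hence $\nabla J_j$ is Lipschitz with constant $1$.

\subsection{Weighted Actors and MO-A2C}
A \emph{weighted actor} starts from $\vt^0=\mathbf{0}$ and iterates
\begin{align}\label{EQ_update}
\vt^{n+1}=\vt^n+\mu_n\hg^n,\qquad \E_n\hg^n=\sum_{j}\alpha_j^n\nabla J_j(\vt^n).
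\end{align}
The learning rate $\mu_n\ge0$ and the probability vector $\bal^n$ are chosen before the sample is drawn.
They may depend arbitrarily on the past and on the process itself.
We write $\pi_n=\pi_{\vt^n}$ and measure time by $t_n=\sum_{k<n}\mu_k$.
The gradients are \emph{exact} if $\hg^n=\E_n\hg^n$.

The advantage actor-critic (A2C) estimator samples one action $i_h$ in each state $s_h$ and sets
\begin{align}\label{EQ_A2C}
\hat g^n(s_h,i)=\big(\mathbf{1}\{i=i_h\}-\pi_n(i|s_h)\big)\sum_j\alpha_j^n\big(r_j(s_h,i_h)+V_j(s_{h+1})-V_j(s_h)\big).
\end{align}
We allow any critic $V_j$ that is computed from the past and satisfies $|V_j(s_{h+1})-V_j(s_h)|\le4$.
Its error does not depend on the action, so the estimator is unbiased.
Thus the action-independence, smoothness and bounded-covariance assumptions of \citet{Amidzadeh2023} all hold.
Of the assumptions made there on the problem, only strong convexity is dropped.

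By \emph{MO-A2C} we mean the version analyzed in that paper, whose weights are computed from the expected gradients.
We also let objective $j$ and its estimator be multiplied by a scale $c_j\in(0,1]$; a common factor can be absorbed in $\mu_n$.
The weights then minimize the norm of $\bd=\sum_j\alpha_jc_j\nabla J_j(\vt^n)$ over probability vectors $\bal$.
The optimality condition is $c_j\nabla J_j^\top\bd\ge\|\bd\|^2$, which gives
\begin{align}\label{EQ_ascent}
\nabla J_j(\vt^n)^\top\bd\ge\|\bd\|^2\qquad\text{for all }j.
\end{align}
After normalizing the numbers $\alpha_jc_j$, this is a weighted actor with learning rate at most $\mu_n$.

\section{The Hard Instances}
Fix $\eta\in(0,1/10]$ and a bound $\bar\mu\ge1$ on the learning rate. For a large integer $N$, set
$$
\zeta=\frac{\eta^2}{32\bar\mu},\qquad M=\lceil 12N/\zeta\rceil.
$$

\subsection{\textbf{The Two-State Instance}}
Let $\ba=(-\eta,1)$ and $\bb=(1,-\eta)$. The process $\M_2$ has the following actions.
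\begin{center}
\begin{tabular}{cccc}
\hline
State & Action & Number of copies & Reward\\
\hline
$s_1$ & $a$ & $1$ & $\ba$\\
$s_1$ & $\ell$ & $1$ & $(2\zeta,2\zeta)$\\
$s_1$ & $i\in I_+$ & $N$ & $\zeta\ba$\\
$s_1$ & $i\in I_-$ & $N$ & $-\zeta\ba$\\
$s_2$ & $b$ & $1$ & $\bb$\\
$s_2$ & all others & $M$ & $(0,0)$\\
\hline
\end{tabular}
\end{center}
We call $I_+\cup I_-$ the \emph{bulk}.
The uniform policy has returns $o(1)$.
Playing $a$ and $b$ gives $(1-\eta,1-\eta)$, which is close to optimal for both objectives at once.

The idea is as follows.
State $s_2$ has many more actions than $s_1$ and is learned more slowly, so at first $b$ cannot pay for any harm done in $s_1$.
Weights that promote $a$ also move the bulk toward $I_+$, and this lowers $J_1$ before $a$ has any noticeable probability.
A conflict-avoidant actor must therefore leave $a$ almost where it is.
Meanwhile $\ell$, which beats the bulk under all weights, takes over $s_1$.
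From then on, $a$ cannot catch up until the $2N$ bulk logits have each fallen by a constant.
The logits sum to zero, so such a fall raises the logit of $\ell$ to order $N$, and all gradients in $s_1$ become exponentially small.

\subsection{\textbf{The Three-State Instance}}
For a tolerance $\tau\in[0,1-\eta]$, we obtain $\M_3$ from $\M_2$, with $\bar\mu=1$, by three changes.
We take $\ba=(-1,1)$ and $\bb=(1,\eta-1)$.
We give all bulk actions reward $(0,0)$.
Finally, we add a state $s_3$ with two actions of rewards $\pm G\ba$, where $G=\tau+\eta$.

Consider the policy that plays $a$ with probability $1-\eta/2$ and a bulk action otherwise, plays $b$, and is uniform in $s_3$.
Both of its returns equal $\eta/2$.

\section{Lower-Bound Analysis of Weighted Actors}
We make three assumptions.

\textbf{Assumption 1:} For all $n$, $s$ and $i$,
$$
|\hat g^n(s,i)|\le5,\qquad \E_n\big\{\hat g^n(s,i)^2\big\}\le25\,\pi_n(i|s),\qquad \sum_{i'}\hat g^n(s,i')=0.
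$$
This holds for exact gradients, for the estimator (\ref{EQ_A2C}), and for its mini-batch averages.

\textbf{Assumption 2:} Either (a) the gradients are exact and $\mu_n\le\bar\mu$ for all $n$, or (b) $\mu_n\le c/\log N$ for all $n$, where $c>0$ is the constant given by the theorems below.

Some bound on the learning rate is necessary.
One sufficiently long exact step with equal weights puts almost all probability on $a$ and $b$ in $\M_2$.

\textbf{Assumption 3:} The run is conflict-avoidant with tolerance $\tau$ during an initial period:
$$
J_j(\vt^n)\ge J_j(\vt^0)-\tau\qquad\text{for }j=1,2\text{ and all }n\text{ with }t_n\le2N/\zeta.
$$
This is much weaker than improving both objectives at every step.
It places no condition on the later weights.

\begin{thm}\label{Thm1}
Let $\tau=\eta\zeta^2/1000$.
There are $c>0$ and $N_0$, depending only on $\eta$ and $\bar\mu$, with the following property.
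Let $N\ge N_0$, and run on $\M_2$ a weighted actor that satisfies Assumptions 1 and 2.
Then, always in case (a), and outside an event of probability at most $1/N$ in case (b), Assumption 3 implies that for every $n$ with $t_n\le e^{\zeta N/8}$:
\begin{enumerate}
\item[(i)] $J_2(\vt^n)\le\eta$;
\item[(ii)] if $J_2(\vt^n)\ge J_2(\vt^0)-\tau$, then also $J_1(\vt^n)\le\eta$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{Sec_Proof1} of the Supplementary Material.
\end{proof}

An actor that always respects the tolerance therefore keeps both returns at most $\eta$ for $e^{\Omega(N)}$ iterations, although $(1-\eta,1-\eta)$ is attainable.
MO-A2C is such an actor.

\begin{corollary}\label{Cor1}
With the constants of Theorem \ref{Thm1} and $N\ge N_0$, run MO-A2C on $\M_2$ with any scales $c_1,c_2\in(0,1]$. Then
$$
\max\{J_1(\vt^n),J_2(\vt^n)\}\le\eta\qquad\text{for all }n\le e^{\zeta N/8}/\bar\mu
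$$
holds in each of the following cases:
\begin{enumerate}
\item[(a)] always, if the gradients are exact and $\mu_n\le\min\{\bar\mu,1/L\}$, where $L$ is any common Lipschitz constant of $\nabla J_1$ and $\nabla J_2$;
\item[(b)] with probability at least $1-p-1/N$, if the estimator (\ref{EQ_A2C}) is used, $\mu_n\le c/\log N$, and $\sum_n\mu_n^2\le p\tau^2/1600$ for some $p\in(0,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{Thm1}, it is enough to show that $J_j(\vt^n)\ge J_j(\vt^0)-\tau$ for all $j$ and $n$.
In case (a), smoothness and Eq.~(\ref{EQ_ascent}) give
$J_j(\vt^{n+1})-J_j(\vt^n)\ge(\mu_n-L\mu_n^2/2)\|\bd\|^2\ge0$.

In case (b), the sampled direction $\hat\bd$ has mean $\bd$ and satisfies $\|\hat\bd\|^2\le100$. Hence
$$
J_j(\vt^{n+1})-J_j(\vt^n)\ge\mu_n\nabla J_j(\vt^n)^\top(\hat\bd-\bd)-50\mu_n^2.
$$
The terms $50\mu_n^2$ sum to at most $\tau/2$.
The other terms are martingale differences with total variance at most $200\sum_n\mu_n^2\le p\tau^2/8$.
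By Doob's maximal inequality, their partial sums reach $-\tau/2$ with probability at most $p/2$.
A union bound over $j$ completes the proof.
\end{proof}

The tolerance in Theorem \ref{Thm1} does not depend on $N$, but it is small.
The next result treats every tolerance below $1$.

\begin{thm}\label{Thm2}
Let $\tau\in[0,1-\eta]$.
There are $c>0$ and $N_0$, depending only on $\eta$ and $\tau$, with the following property.
Let $N\ge N_0$, and run on $\M_3$ a weighted actor that satisfies Assumptions 1 and 2(b).
Outside an event of probability at most $1/N$, Assumption 3 implies
$$
\min_jJ_j(\vt^n)\le(\tau+3\eta)\frac{\eta}{2}\le(\tau+3\eta)\,\sup_{\vt}\min_jJ_j(\vt)
\qquad\text{whenever }t_n\le e^{\zeta N/8}.
$$
\end{thm}
\begin{proof}
See Section \ref{Sec_Proof2} of the Supplementary Material.
\end{proof}

\section{Comparison with Scalarization}
\subsection{Exact Gradients}
Every fixed scalarization is easy in our setting, by the bandit argument of \citet{Mei2020a}, which we recall.
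Fix $\bal$, take $\mu_n=1$, and consider a state with $K$ actions.
Let $i^*$ maximize $\bal^\top\br(s,i)$, and let $\delta_n$ be its advantage for this scalar reward.
Then $\delta_n$ is the suboptimality in that state.
If $i^*$ has the largest logit, it also has the largest gradient coordinate, so $\pi_n(i^*|s)\ge1/K$ for all $n$.
Smoothness gives $\delta_{n+1}\le\delta_n-\delta_n^2/(2K^2)$, and hence $\delta_n\le2K^2/n$.

\subsection{Sampled Gradients and Varying Weights}
For sampled gradients and arbitrary weights, we need a clock for each state.
Fix a state with $K\ge2$ actions, omit it from the notation, and define
\begin{align}\label{EQ_clock}
Z_n=\sum_ie^{\theta^n(i)},\quad
\sigma_n=\frac{\mu_n}{Z_n},\quad
\rho_n=\sum_{k<n}\sigma_k,\quad
\bL_n=\sum_{k<n}\sigma_k\bal^k,\quad
\bR_n=\sum_i\pi_n(i)\br(i).
\end{align}
Let $\bar\bal^n=\bL_n/\rho_n$, or $\bar\bal^n=\bal^n$ if $\rho_n=0$.
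This is the average of the past weights according to the clock $\rho_n$.
Let $\delta_n=\max_i(\br(i)-\bR_n)^\top\bar\bal^n$ be the suboptimality for this average.

\begin{thm}\label{Thm3}
For $\epsilon\in(0,1)$ and $S\ge1$ there is $c'=c'(\epsilon,S)>0$ with the following property.
Let $p\in(0,1)$ and $1\le t\le SK$.
If a weighted actor satisfies Assumption 1 and $\mu_n\le c'/\log(2K/p)$ for all $n$, then with probability at least $1-p$,
$$
\sum_{n:\,t_n<t}\mu_n\delta_n\le\epsilon t+3K+2K\log(4S+4).
$$
\end{thm}
\begin{proof}
See Section \ref{Sec_Proof3} of the Supplementary Material.
\end{proof}

Thus each state on its own tracks an optimal policy for its average weights.
The lower bounds are possible because different states have different clocks, and so form different averages.

\begin{corollary}\label{Cor2}
Let Assumption 1 hold.
\begin{enumerate}
\item[(a)] Suppose that there is one state, with $K$ actions.
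For $\epsilon\in(0,1)$ there is $S$ of order $\epsilon^{-1}\log(2/\epsilon)$ such that the following holds for every weighting rule with $\mu_n\le c'(\epsilon,S)/\log(2K/p)$ and $\sum_n\mu_n\ge SK$.
With probability at least $1-p$, some iterate with $t_n<SK$ cannot be improved by more than $2\epsilon$ in all objectives at once.
\item[(b)] On $\M_2$, use $\bal^n=(1/2,1/2)$ and $\mu_n=c''/\log N$, where $c''>0$ is a sufficiently small constant and $N$ is large.
With probability at least $1-1/N$, one of the first $O(N\log N)$ iterates has both returns at least $1-3\eta$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Choose $S$ with $3+2\log(4S+4)<\epsilon S$, and apply Theorem \ref{Thm3} with $t=SK$.
Some iterate has $\delta_n\le2\epsilon$.
A policy that is better by more than $2\epsilon$ in all objectives would force $\delta_n>2\epsilon$.

(b) Apply Theorem \ref{Thm3} to both states with $\epsilon=\eta/16$, $p=1/(2N)$ and $t=SN$.
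Each state has at least $N$ actions, and together they have at most $15N/\zeta$.
For a large constant $S$, the two suboptimalities therefore sum to at most $\eta/4$ at some iterate with $t_n<SN$.
At that iterate, $(J_1+J_2)/2\ge1-\eta-\eta/4$.
Each return is at most $1+2\zeta$, so each is at least $1-3\eta$.
\end{proof}

We may take $c''\le c$, so that Theorem \ref{Thm1} and Corollary \ref{Cor2}(b) apply to the same learning rate and the same estimator.
Moreover, every policy of $\M_2$ has returns at least $-\eta-\zeta$.
Equal weights thus gain an exponential factor in time for a temporary loss of at most $2\eta$.

\section{Conclusion}
Without strong convexity, MO-A2C with tabular softmax policies and the learning rates considered here has no guarantee of approaching the Pareto front in time polynomial in the number of actions.
Rescaling the rewards does not help, nor does any other conflict-avoidant choice of nonnegative weights.
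The failure occurs with two states, in a class where every fixed scalarization is efficient.
The results are asymptotic in $N$, the constants are not optimized, and we prove no matching upper bound for conflict-avoidant actors.
Natural-gradient, normalized and entropy-regularized updates are not covered.

\appendix
\newpage
\noindent{\large SUPPLEMENTARY MATERIAL}

\section{Two Lemmas Needed for the Theorems}
Fix a state with $K\ge2$ actions and use the notation (\ref{EQ_clock}).
As in earlier analyses of softmax policy gradient \citep{Agarwal2021,Li2021}, we use that the logits always sum to zero.
Put $u_n(i)=e^{-\theta^n(i)}$.
By Assumption 1 and the arithmetic-geometric mean inequality,
\begin{align}\label{EQ_basic}
\prod_iu_n(i)=1,\qquad Z_n\ge K,\qquad \pi_n(i)=\frac{1}{u_n(i)Z_n}.
\end{align}
Let $A^n(i)=(\br(i)-\bR_n)^\top\bal^n\in[-2,2]$.
To first order, a step changes $u_n(i)$ by $-\sigma_nA^n(i)$ on average, because the factor $\pi_n(i)$ in the gradient cancels.
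We therefore put $C_n=1+\sum_{k<n}\sigma_k\bR_k^\top\bal^k$ and define the error $e_n(i)$ by
\begin{align}\label{EQ_path}
u_n(i)=1-\sum_{k<n}\sigma_kA^k(i)+e_n(i)=C_n-\bL_n^\top\br(i)+e_n(i).
\end{align}

\begin{lem}\label{Lem1}
Let Assumption 1 hold.
\begin{enumerate}
\item[(a)] With exact gradients, $e_{n+1}(i)-e_n(i)\ge0$.
If also $\mu_n\pi_n(i)|A^n(i)|\le1$, then
$e_{n+1}(i)-e_n(i)\le\mu_n\sigma_n\pi_n(i)A^n(i)^2$.
\item[(b)] For $\kappa\in(0,1]$ and $S\ge1$ there is $c_0=c_0(\kappa,S)\in(0,1/5]$ with the following property.
If $p\in(0,1)$ and $\mu_n\le c_0/\log(2K/p)$ for all $n$, then with probability at least $1-p$ we have $|e_n(i)|\le\kappa$ for all $i$ and all $n$ with $\rho_n\le S$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $i$, and write $u=u_n(i)$ and $y=\mu_n\hat g^n(i)$.
By Eqs.~(\ref{EQ_update}) and (\ref{EQ_basic}), $u\,\E_ny=\sigma_nA^n(i)$. Hence
$$
D_n:=e_{n+1}(i)-e_n(i)=u\,\big(e^{-y}-1+\E_ny\big).
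$$
We always have $e^{-y}-1+y\ge0$.
For $|y|\le1$, we also have $e^{-y}-1+y\le y^2$ and $|e^{-y}-1|\le2|y|$.
With exact gradients, $y=\E_ny$ and $uy^2=\mu_n\sigma_n\pi_n(i)A^n(i)^2$, which proves (a).

For (b), let $\mu_*=c_0/\log(2K/p)\le1/5$, so that $|y|\le1$.
Let $\nu$ be the first $n$ with $\rho_n>S$ or $|e_n(i)|>\kappa$.
For $n<\nu$, Eq.~(\ref{EQ_path}) gives $u\le U:=2+2S$.
Assumption 1 gives $u\,\E_ny^2\le25\mu_*\sigma_n$, and therefore
$$
0\le\E_nD_n\le25\mu_*\sigma_n,\qquad
\E_n(D_n-\E_nD_n)^2\le100U\mu_*\sigma_n,\qquad
|D_n-\E_nD_n|\le20U\mu_*.
$$
Since $\sum_{n<\nu}\sigma_n\le S+1$, the conditional means sum to at most $\kappa/2$ when $c_0$ is small.

We now use the inequality of \citet{Freedman1975}.
If a martingale starts at zero, has increments bounded by $B$, and has conditional variances summing to at most $v$, then its absolute value ever reaches $x$ with probability at most $2\exp\big(-x^2/(2v+2Bx/3)\big)$.
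Apply this to the sums of $D_n-\E_nD_n$, stopped at $\nu$, with $x=\kappa/2$, $v=100U\mu_*(S+1)$ and $B=20U\mu_*$.
For small $c_0$, the resulting probability is at most $p/K$.
Outside this event, $|e_n(i)|\le\kappa$ for all $n\le\nu$, so the stopping can only be caused by $\rho_n>S$.
A union bound over $i$ completes the proof.
\end{proof}

The second lemma concerns the state $s_1$ of either $\M_2$ or $\M_3$. Set
$$
\kappa=\frac{\zeta}{200},\qquad \rho_*=\frac{1}{2\zeta}-\frac{1}{40},\qquad Y_n=\bL_n^\top\ba,
$$
and let $n_1$ be the first $n$ with $\rho_n\ge\rho_*$, or $\infty$ if there is none.
Note that $|Y_{n+1}-Y_n|\le\sigma_n$ and $\bL_n^\top\br(\ell)=2\zeta\rho_n$.

\begin{lem}\label{Lem2}
Suppose that $n_1<\infty$ and $|Y_{n_1}|\le1/40$.
\begin{enumerate}
\item[(a)] If $n\ge n_1$, $\rho_n\le\rho_*+1/2$ and $\max_i|e_n(i)|\le\kappa$, then $u_n(i)\ge1/3$ for all $i\ne\ell$.
\item[(b)] Suppose that $\sigma_k\le1/8$ for all $k$, and that $\max_i|e_k(i)|\le\kappa$ whenever $\rho_k\le\rho_*+1/2$.
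Then $\rho_n>\rho_*+1/2$ implies $t_n\ge e^{\zeta N/4}/24$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $\Delta=\rho_n-\rho_*\in[0,1/2]$. Then $|Y_n|\le1/40+\Delta$.
Since $u_n(\ell)>0$, Eq.~(\ref{EQ_path}) gives
$$
C_n\ge2\zeta\rho_n-\kappa=1-\zeta/20+2\zeta\Delta-\kappa.
$$
Hence $u_n(a)\ge C_n-|Y_n|-\kappa\ge1/3$, and every bulk action satisfies
\begin{align}\label{EQ_bulk}
u_n(i)\ge C_n-\zeta|Y_n|-\kappa\ge1+\zeta(\Delta-0.085)\ge1/3.
\end{align}

(b) Consider an iteration $k$ with $\rho_k-\rho_*\in[1/4,1/2]$.
By Eq.~(\ref{EQ_bulk}), all $2N$ bulk actions have $u_k(i)\ge1+0.165\zeta\ge e^{\zeta/8}$.
By Eq.~(\ref{EQ_basic}),
$$
Z_k\ge\frac{1}{u_k(\ell)}=\prod_{i\ne\ell}u_k(i)\ge\frac{e^{\zeta N/4}}{3}.
$$
If $\rho_n>\rho_*+1/2$, the values $\sigma_k$ of these iterations sum to at least $1/4-1/8$.
The claim follows from $t_n=\sum_{k<n}\sigma_kZ_k$.
\end{proof}

\section{Proof of Theorem \ref{Thm1}}\label{Sec_Proof1}
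\begin{proof}
Unprimed quantities refer to $s_1$, and primed ones to $s_2$.
Throughout, $N$ is large, so that $\mu_n\le\bar\mu$ in both cases and $\sigma_n\le\bar\mu/(2N)=o(1)$.
Call $n$ \emph{accurate} if $|e_k(i)|\le\kappa$ for all $k\le n$ and all actions $i$ of $s_1$.
We need two properties:
\begin{enumerate}
\item[(P1)] every $n$ with $\rho_n\le\rho_*+1/2$ is accurate;
\item[(P2)] $e'_n(b)\ge-\kappa$ whenever $\rho'_n\le1$.
\end{enumerate}
In case (b), apply Lemma \ref{Lem1}(b) to both states with $S=1/\zeta$ and $p=1/(3N)$.
Here $\log(2K/p)\le3\log N$, so $c=c_0/3$ suffices, and both properties hold with probability at least $1-2/(3N)$.
In case (a), Lemma \ref{Lem1}(a) gives (P2), and (P1) is proved in Step 3.
Steps 1 and 2 do not use (P1).

\textbf{Step 1: the actor cannot promote $a$ before $n_1$.}
We claim that every accurate $n\le n_1$ satisfies
\begin{align}
&u_n(\ell)\ge\zeta/50,\qquad u_n(i)\ge0.9\ \text{ for }i\ne\ell,\qquad Z_n\le3N,\label{EQ_ind1}\\
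&\|\bR_n\|_\infty\le\zeta^2/400,\qquad |Y_n|\le1/40.\label{EQ_ind2}
\end{align}
Assume this for all earlier iterations.
Since $\rho_n\le\rho_*+o(1)\le1/(2\zeta)$, we get
$$
|C_n-1|\le\zeta/800,\qquad |Y_n|\le1/20,\qquad t_n\le3N/(2\zeta).
$$
By Eq.~(\ref{EQ_path}),
$$
u_n(\ell)\ge\frac{\zeta}{20}-\frac{\zeta}{800}-\kappa-o(1)\ge\frac{\zeta}{50},\qquad
u_n(i)\ge1-\frac{\zeta}{800}-\frac1{20}-\kappa\ge0.9\quad(i\ne\ell).
$$
Thus $Z_n\le(2N+1)/0.9+50/\zeta\le3N$, which proves (\ref{EQ_ind1}).

In $s_2$ we have $\rho'_n\le t_n/M\le1/8$.
Eq.~(\ref{EQ_path}) and (P2) then give $u'_n(b)\ge1-1/4-\kappa\ge1/2$.
By Eq.~(\ref{EQ_basic}),
\begin{align}\label{EQ_small}
\pi_n(\ell)+\pi_n(a)+\pi_n(b)=o(1).
\end{align}

Let $w=\pi_n(I_+)-\pi_n(I_-)$.
By Eq.~(\ref{EQ_small}), both $\bR_n$ and $\bJ(\vt^n)$ equal $\zeta w\,\ba+o(1)$.
Assumption 3 applies because $t_n\le2N/\zeta$.
It gives $-\eta\zeta w\ge-\tau-o(1)$ and $\zeta w\ge-\tau-o(1)$. Hence
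$$
|w|\le\frac{\tau}{\eta\zeta}+o(1)\le\frac{\zeta}{500},
$$
and so $\|\bR_n\|_\infty\le\zeta^2/400$.

Suppose that $Y_n>1/40$.
Then Eq.~(\ref{EQ_path}) gives $u_n(i)\le C_n-\zeta/50$ on $I_+$ and $u_n(i)\ge C_n+\zeta/50$ on $I_-$. Therefore
$$
w\ge\frac{N}{Z_n}\Big(\frac{1}{C_n-\zeta/50}-\frac{1}{C_n+\zeta/50}\Big)\ge\frac{\zeta}{75C_n^2}\ge\frac{\zeta}{100},
$$
a contradiction.
The case $Y_n<-1/40$ is symmetric. This proves (\ref{EQ_ind2}).

\textbf{Step 2: every action other than $\ell$ stays rare.}
By Step 1, Lemma \ref{Lem2}(a) and Eq.~(\ref{EQ_basic}), every accurate $n$ with $\rho_n\le\rho_*+1/2$ satisfies
\begin{align}\label{EQ_rare}
\pi_n(i)\le\frac{3}{2N}\qquad\text{for all actions }i\ne\ell\text{ of }s_1.
\end{align}

\textbf{Step 3: proof of (P1) in case (a).}
The index $0$ is accurate.
Let $\rho_n\le\rho_*+1/2$, and suppose that $n-1$ is accurate.
We bound $e_n(i)\ge0$ by summing Lemma \ref{Lem1}(a) over $k<n$.

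If $i\ne\ell$ or $k<n_1$, then $\pi_k(i)=o(1)$ by (\ref{EQ_rare}) or (\ref{EQ_ind1}).
The lemma applies to these terms, and they sum to at most $4\bar\mu\rho_n\cdot o(1)=o(1)$.

If $i=\ell$ and $k\ge n_1$, then $|A^k(\ell)|\le3\zeta+2\pi_k(a)\le4\zeta$.
The lemma applies because $4\bar\mu\zeta\le1$.
These terms sum to at most
$$
16\bar\mu\zeta^2(\rho_n-\rho_{n_1})\le8\bar\mu\zeta^2=\eta^2\zeta/4\le\kappa/2.
$$
Thus $n$ is accurate, and (P1) follows by induction.

\textbf{Step 4: the returns.}
Let $t_n\le e^{\zeta N/8}$.
Then $\rho_n\le\rho_*+1/2$: this is immediate if $n_1=\infty$, and follows from Lemma \ref{Lem2}(b) otherwise.
By (P1) and Eq.~(\ref{EQ_rare}), $\pi_n(a)\le\zeta$.
All other actions of $s_1$ have both rewards at most $2\zeta$, so
$$
J_2(\vt^n)\le3\zeta-\eta\,\pi_n(b),\qquad J_1(\vt^n)\le2\zeta+\pi_n(b).
$$
The first inequality gives (i).
Under the hypothesis of (ii), $J_2(\vt^n)\ge-\tau-o(1)\ge-\zeta$.
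Then $\pi_n(b)\le4\zeta/\eta$, and $J_1(\vt^n)\le6\zeta/\eta\le\eta$.
\end{proof}

\section{Proof of Theorem \ref{Thm2}}\label{Sec_Proof2}
\begin{proof}
As in Section \ref{Sec_Proof1}, (P1) and (P2) hold with probability at least $1-2/(3N)$.
The state $s_3$ will take over the role that the bulk played in Step 1.

Its logits are $(x_n,-x_n)$, and its mean reward is $G\tanh(x_n)\,\ba$.
Write $x_{n+1}=x_n+\mu_ng_n$, so that $\E_ng_n=G\,\ba^\top\bal^n/(2\cosh^2x_n)$.
The function $H(x)=x+\frac12\sinh2x$ has derivative $2\cosh^2x$. Hence
\begin{align}\label{EQ_H}
H'(x_n)\,\E_ng_n=G\,\ba^\top\bal^n.
\end{align}
Define the constant $X$ by $G\tanh X=\tau+\eta/2$, and consider the martingale
$$
W_n=\sum_{k<n}\mathbf{1}\big\{|x_k|\le X,\ t_k\le2N/\zeta\big\}\,\mu_kH'(x_k)\,(g_k-\E_kg_k).
$$
Its conditional variances sum to $O(N/\log N)$.
By Doob's maximal inequality, $\sup_n|W_n|\le GN/100$ with probability at least $1-1/(3N)$.
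We work on this event, together with (P1) and (P2).

We show by induction that every $n\le n_1$ satisfies (\ref{EQ_ind1}), (\ref{EQ_ind2}) and
\begin{align}\label{EQ_ind3}
|x_n|\le X,\qquad \Big|\frac{Z_n}{2N}-1\Big|\le\frac{\zeta}{100}.
\end{align}
The argument of Step 1 up to Eq.~(\ref{EQ_small}) is unchanged.
It gives (\ref{EQ_ind1}), (\ref{EQ_small}), $|C_n-1|\le\zeta/800$ and $t_n\le3N/(2\zeta)$.
The bulk rewards are now zero.
So $\bR_n=o(1)$, and $|u_n(i)-1|\le\zeta/160$ on the bulk, which gives the bound on $Z_n$ in (\ref{EQ_ind3}).
Moreover, $\bJ(\vt^n)=G\tanh(x_n)\,\ba+o(1)$.
Assumption 3 gives $G|\tanh x_n|\le\tau+o(1)$, and hence $|x_n|\le X$.

It remains to bound $Y_n$.
All of $x_0,\ldots,x_n$ lie in $[-X,X]$, so Taylor's formula and Eq.~(\ref{EQ_H}) give
$$
H(x_n)=G\sum_{k<n}\mu_k\,\ba^\top\bal^k+W_n+O\Big(\sum_{k<n}\mu_k^2\Big).
$$
The left side is $O(1)$, and the last term is $O(N/\log N)$.
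Thus $\big|\sum_{k<n}\mu_k\ba^\top\bal^k\big|\le N/100+o(N)$, and
$$
|Y_n|\le\frac{1}{2N}\Big|\sum_{k<n}\mu_k\,\ba^\top\bal^k\Big|+\sum_{k<n}\sigma_k\Big|1-\frac{Z_k}{2N}\Big|
\le\frac1{200}+\frac1{200}+o(1)\le\frac1{40}.
$$
This completes the induction.

As in Steps 2 and 4, Lemma \ref{Lem2} now gives $\pi_n(a)\le\zeta$ whenever $t_n\le e^{\zeta N/8}$.
The probability vector $\bm{\omega}=(1-\eta,1)/(2-\eta)$ satisfies $\bm{\omega}^\top\bb=0$ and $\bm{\omega}^\top\ba=\eta/(2-\eta)$.
Using $G\le1$ and $6\zeta\le\eta^2$, we obtain
$$
\min_jJ_j(\vt^n)\le\bm{\omega}^\top\bJ(\vt^n)\le\frac{G\eta}{2-\eta}+3\zeta\le(G+2\eta)\frac{\eta}{2}=(\tau+3\eta)\frac{\eta}{2}.
$$
The second inequality of the theorem holds because softmax policies approximate the policy with returns $(\eta/2,\eta/2)$ given in Section 3.2.
\end{proof}

\section{Proof of Theorem \ref{Thm3}}\label{Sec_Proof3}
\begin{proof}
Apply Lemma \ref{Lem1}(b) with $\kappa=\epsilon/16$, and take $c'=c_0(\kappa,S)$.
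Every $n$ with $t_n<t$ has $\rho_n\le t/K\le S$.
So with probability at least $1-p$, we have $|e_n(i)|\le\kappa$ for all these $n$ and all $i$.
Also $\sigma_n\le\mu_n\le1/5$.

First consider the iterations with $\rho_n<1/4$.
Eq.~(\ref{EQ_path}) gives $u_n(i)\ge1/3$, so $Z_n\le3K$.
Their values $\sigma_n$ sum to at most $1/2$, and $\delta_n\le2$.
They contribute at most $3K$.

For the other iterations, average Eq.~(\ref{EQ_path}) under $\pi_n$.
By Eq.~(\ref{EQ_basic}), this gives $C_n-\bL_n^\top\bR_n\le K/Z_n+\kappa$.
Since $u_n(i)>0$, we also have $\bL_n^\top\br(i)\le C_n+\kappa$ for every $i$.
Adding the two inequalities yields $\rho_n\delta_n\le K/Z_n+2\kappa$.
Since $\sigma_n\le1/4\le\rho_n$,
$$
\mu_n\delta_n\le K\frac{\sigma_n}{\rho_n}+8\kappa\mu_n\le2K\log\frac{\rho_{n+1}}{\rho_n}+8\kappa\mu_n.
$$
These terms sum to at most $2K\log(4S+4)+8\kappa(t+1)$, and $8\kappa(t+1)\le\epsilon t$.
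\end{proof}

\end{document}
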